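# Exact Regression Coresets: Rows, Conditioning, and Label Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact regression coreset is a weighted subset with the same least-squares fit as the full data. For $d$ features and $m$ responses, $(m+1)d$ rows always suffice, but they may be badly conditioned and may amplify a change of labels. We bound both defects at the budget $n=(m+1)d+k-1$. For every $k\ge1$ and every full-rank design with $N$ rows, a deterministic algorithm finds an exact coreset with condition number $O((1+d/k)^3)$ and label sensitivity $O(dN(d+k)/k^2)$, both measured in orthonormal prediction coordinates. The sensitivity bound is minimax optimal up to an absolute constant when $k\ge C\sqrt{d\log 2d}$ and $N\ge Cn$. In this range exactness costs $dm$ rows and a further factor of order $1+d/k$ over the classical sensitivity bound for arbitrary subsets. In the same range, the worst-case condition number is at least of order $(1+d/k)^2$. For the ratio of the mean to the smallest eigenvalue, we determine the exact minimax limit as $d\to\infty$ with $k$ proportional to $d$.

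## 1 Introduction

A coreset that is kept as training data should do more than return the right coefficients once. Its covariance should be well conditioned, and its fit should not move far when the labels are perturbed. Reproducing the fit imposes linear equations on the weights. How many rows does it take to satisfy those equations and retain the other two properties?

Hanneke et al. [2] proved that $2d$ weighted rows reproduce every scalar fit, and Zhang [3] found the threshold $(m+1)d$ for $m$ responses. Mantis Discovery [1] took up the quality of such coresets. That work minimizes the condition number on a given support and bounds the label sensitivity of a given support from below. Its experiments found that better conditioning usually came with higher sensitivity. It does not determine what the best support of a given size can guarantee, or whether one coreset can be good in both senses.

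Theorem 3.1 constructs one exact coreset with bounds on both quantities, at every budget from the threshold upward. Theorem 3.2 shows that its sensitivity is optimal up to a constant when the number $k$ of spare rows is at least of order $\sqrt{d\log 2d}$ and the data are a constant factor larger than the coreset. One might expect the equations simply to use up $dm$ rows. They cost more: for $k\le d$, the worst-case sensitivity is of order $d^2N/k^2$, whereas subsets that need not be exact achieve $dN/k$. Theorem 3.4 shows that for the mean condition number the count of $dm$ rows is asymptotically the whole cost.

**Prior work and techniques.** Without the equations, greedy deletion bounds the sensitivity [5, 6], and the barrier method of Batson, Spielman, and Srivastava [4] bounds the condition number. Discrepancy methods give spectral approximation subject to $\rho$ linear equations with $O(\rho+d/\varepsilon^2)$ rows [7, 8]. The closest result is due to Friedland [9], who obtains relative error $\varepsilon$ with $\rho+\lceil Cd/\varepsilon^2\rceil$ rows. That proof is existential, takes $C\ge2^{14}$, and does not bound individual weights. These theorems aim at high accuracy and do not apply near the threshold $\rho+d$, where the extra cost appears.

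Our potentials are rescaled versions of the barriers in [4], used while deleting rows. Bounding a dimension by a sum over rank-one summands is related to Friedland's nuclear-norm argument. The new step, Lemma 4.3, chooses a metric in which this count loses no constant factor. The lower bounds combine a residual construction with Szarek's singular-value estimates [10] and Warren's bound on sign patterns [12].

## 2 Exact subsets and their sensitivity

Let $X\in\mathbb R^{N\times d}$ have rank $d$, and let $Y\in\mathbb R^{N\times m}$. Put $W_\star=X^+Y$ and $R=XW_\star-Y$. As in [1], we use the orthonormal prediction coordinates $U=X(X^\top X)^{-1/2}$, with rows $u_i^\top$, and write

$$g_i=\operatorname{vec}(u_iR_i^\top),\qquad \rho=\dim\operatorname{span}\{g_i\}\le dm,\qquad H_a=\sum_i a_iu_iu_i^\top .$$

The normal equations give $\sum_i g_i=0$. An *exact coreset* is a vector $a\ge0$ with $H_a\succ0$ and $\sum_i a_ig_i=0$. Equivalently, $W_\star$ is the unique minimizer of the weighted loss. The size of the coreset is $|\operatorname{supp}a|$.

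The condition number and mean condition number are

$$\kappa(a)=\frac{\lambda_{\max}(H_a)}{\lambda_{\min}(H_a)},\qquad \bar\kappa(a)=\frac{\operatorname{tr}H_a}{d\,\lambda_{\min}(H_a)},\qquad 1\le\bar\kappa(a)\le\kappa(a).$$

With the weights fixed, labels are mapped to coefficients by $T_a=H_a^{-1}U^\top\operatorname{diag}(a)$. Following [1], set $J=T_a-U^\top$ and define

$$\sigma_F(a)=\|J\|_F^2,\qquad \sigma_{\rm op}(a)=\|J\|_{\rm op}^2 .$$

We call $\sigma_F$ the *label sensitivity*. It is the expected squared distance between the selected and full fitted values after centered noise with identity covariance is added to one response column. The quantity $\sigma_{\rm op}$ is the largest such squared distance under a perturbation of unit norm. All four quantities are unchanged when $a$ is rescaled.

Since $T_aU=I$,

$$JJ^\top=T_aT_a^\top-I,\qquad T_aT_a^\top=H_a^{-1}\Big(\sum_i a_i^2u_iu_i^\top\Big)H_a^{-1}\preceq\|a\|_\infty H_a^{-1}. \tag{1}$$

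The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 What does exactness cost?

For an integer $k\ge1$, put $\beta=1+d/k$.

**Theorem 3.1** (Simultaneous upper bounds). *For every full-rank dataset and every $k\ge1$, there is an exact coreset $a$ of size at most $\rho+d+k-1$ with*

$$\bar\kappa(a)\le C\beta^2,\qquad \kappa(a)\le C\beta^3,\qquad \sigma_F(a)\le C\beta\,\frac{dN}{k},\qquad \sigma_{\rm op}(a)\le C\beta^2\,\frac Nk .$$

*A deterministic algorithm finds it in polynomially many real arithmetic operations and scalar root evaluations.*

**Theorem 3.2** (Lower bounds). *There is an absolute constant $C_0$ with the following property. Let $n=(m+1)d+k-1$, and suppose that*

$$k\ge C_0\sqrt{d\log 2d},\qquad N\ge C_0n. \tag{2}$$

*Then there is a full-rank dataset with $N$ rows on which every exact coreset of size at most $n$ satisfies*

$$\kappa(a)\ge\bar\kappa(a)\ge c\beta^2,\qquad \sigma_F(a)\ge c\beta\,\frac{dN}{k},\qquad \sigma_{\rm op}(a)\ge c\beta^2\,\frac Nk .$$

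**Corollary 3.3** (Minimax sensitivity). *Under* (2),

$$\sup_{(X,Y)}\ \inf_{\substack{a\ \mathrm{exact}\\ |\operatorname{supp}a|\le n}}\sigma_F(a)\asymp\frac{dN(d+k)}{k^2},$$

*where the supremum is over full-rank datasets with $N$ rows. The minimax orders of $\bar\kappa$ and $\sigma_{\rm op}$ are $\beta^2$ and $\beta^2N/k$. One coreset attains all three orders.*

For comparison, every design has an unweighted subset of at most $d+k-1$ rows with $\sigma_F\le dN/k$ [5, 6]. Under (2), an exact coreset can therefore be worse by a factor of order $\beta$ even after receiving $dm$ additional rows.

A lower bound at one budget applies to all smaller budgets. At the threshold $(m+1)d$, and for large $d$, some datasets thus force $\kappa\ge cd/\log d$ and $\sigma_F\ge cdN/\log d$. More generally, the worst-case optimal condition number stays bounded as $d\to\infty$ if and only if $k/d$ stays bounded away from zero. In that case a bounded condition number and sensitivity $O(dN/k)$ hold together.

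**Theorem 3.4** (Limit of the mean condition number). *Fix $m\ge1$ and $\alpha>1$, and let $n=dm+\lfloor\alpha d\rfloor$. With the supremum over full-rank datasets of any size,*

$$\lim_{d\to\infty}\ \sup_{(X,Y)}\ \inf_{\substack{a\ \mathrm{exact}\\ |\operatorname{supp}a|\le n}}\bar\kappa(a)=\big(1-\alpha^{-1/2}\big)^{-2}.$$

This is the limiting mean condition number of $\alpha d$ independent Gaussian rows. Section 4 gives the upper bounds, and Section 5 describes the lower bounds. The remaining details are in the appendices.

## 4 Deleting rows under linear equations

The construction does not use the form of the residual equations. In this section $\sum_{i=1}^N u_iu_i^\top=I_d$, and $L$ is any real matrix with $N$ columns and rank $\rho$.

**Theorem 4.1** (Bounded weights and spectrum). *Let $1\le K<N$ be an integer and put $\beta_K=1+d/K$. There is a vector $a$ with at most $\rho+d+10K+4$ nonzero entries such that*

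$$La=L\mathbf 1,\qquad 0\le a_i\le N/K,\qquad \operatorname{tr}H_a=d,$$

$$\frac{1}{23\beta_K^2}I\preceq H_a\preceq9\beta_KI,\qquad \operatorname{tr}H_a^{-1}\le46\beta_Kd .$$

**Theorem 4.2** (Lower spectral edge). *For every integer $s>d$, there is $a\ge0$ with at most $\rho+s+2$ nonzero entries such that*

$$La=L\mathbf 1,\qquad \operatorname{tr}H_a=d,\qquad H_a\succeq\big(1-\sqrt{d/s}\big)^2I .$$

### 4.1 One deletion

We change weights by $a_i\mapsto a_i(1+y_i)$. The equations confine $y$ to a subspace, and row $i$ is deleted when $y_i=-1$. The next lemma finds a deletion with small effect on several inverse traces at once.

**Lemma 4.3** (Deletion in a subspace). *For each $b$ in a finite nonempty set, let $w_{b1},\dots,w_{bN}\in\mathbb R^d$, $G_b\succeq0$, and real numbers $h_b>D_b\ge\sum_i\|w_{bi}\|^2$ be given. Put*

$$E_b(y)=\sum_i y_iw_{bi}w_{bi}^\top,\qquad \gamma_b=\sum_i w_{bi}^\top G_bw_{bi},\qquad \theta_b=\frac{D_b}{h_b(h_b-D_b)},$$

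*and assume $\gamma_b>0$. Every subspace $\mathcal Y\subseteq\mathbb R^N$ of dimension at least $\sum_bh_b$ contains a vector $y$ with $\min_iy_i=-1$ and $\max_iy_i\le1$ such that, for every $b$ and $t\in[-1,1]$, the matrix $E=tE_b(y)$ satisfies $\|E\|_F<1$ and*

$$\operatorname{tr}G_b(I+E)^{-1}\le\operatorname{tr}G_b-\operatorname{tr}G_bE+\theta_b\gamma_b. \tag{3}$$

*Proof.* Put $x_b=D_b/h_b<1$ and

$$Q_b=\frac{1}{1-x_b/2}\Big(\frac{G_b}{\theta_b\gamma_b}+\frac{I}{2x_b}\Big).$$

Then

$$\sum_i w_{bi}^\top Q_bw_{bi}\le\frac{1/\theta_b+h_b/2}{1-x_b/2}=\frac{h_b^2}{D_b},$$

and Cauchy–Schwarz gives

$$\sum_i\|Q_b^{1/2}w_{bi}\|\,\|w_{bi}\|\le h_b. \tag{4}$$

Define a positive-semidefinite symmetric form on $\mathcal Y$ by

$$q(y,y')=\sum_b\operatorname{tr}\big(E_b(y)Q_bE_b(y')\big).$$

We first find $y\in\mathcal Y$ with $\min_i y_i=-1$, $\|y\|_\infty=1$, and $q(y,y)\le1$. If $q$ is degenerate, rescale a null vector. Otherwise let $z_i\in\mathcal Y$ represent coordinate $i$, so that $q(z_i,y)=y_i$, and put $\zeta^2=\max_iq(z_i,z_i)$. For a $q$-orthonormal basis $(v^r)$ we have $z_i=\sum_rv_i^rv^r$. Hence

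$$\dim\mathcal Y=\sum_rq(v^r,v^r)=\sum_{b,i}w_{bi}^\top Q_bE_b(z_i)w_{bi}\le\zeta\sum_bh_b .$$

The inequality uses $\|Q_b^{1/2}E_b(z_i)\|_F\le\zeta$ and (4). Thus $\zeta\ge1$. Take $y=-z_i/\zeta^2$ for an index attaining $\zeta$. Then $y_i=-1$, every $|y_l|\le1$ by Cauchy–Schwarz, and $q(y,y)=\zeta^{-2}\le1$.

Fix $b$ and $t$, and write $e=\|E\|_F$. The bound $\operatorname{tr}Q_bE^2\le1$ reads

$$\frac{\operatorname{tr}G_bE^2}{\theta_b\gamma_b}+\frac{e^2}{2x_b}+\frac{x_b}{2}\le1 .$$

It implies $e^2\le2x_b-x_b^2<1$. Since $e\le e^2/(2x_b)+x_b/2$, it also implies $\operatorname{tr}G_bE^2\le\theta_b\gamma_b(1-e)$. Finally,

$$(I+E)^{-1}=I-E+E^2(I+E)^{-1}\preceq I-E+\frac{E^2}{1-e},$$

which gives (3). □

### 4.2 Repeated deletion

For $\ell I\prec H\prec\omega I$, define

$$\Phi_\ell(H)=\operatorname{tr}H(H-\ell I)^{-1},\qquad \Phi^\omega(H)=\operatorname{tr}H(\omega I-H)^{-1}.$$

The algorithm keeps these potentials at most $D_1=d+K$ and $D_2=K$. They are also the sums $\sum_i\|w_{bi}\|^2$ in Lemma 4.3. Deletion can therefore continue until only $d+O(K)$ free directions remain.

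**Algorithm 1** Deletion with capped weights

1. Set $a=\mathbf 1$, $\ell=1/\beta_K$, and $\omega=\beta_K$.
2. Let $F=\{i:0<a_i<N/K\}$ and $j=|F|-\rho-D_1-4$. If $j\le8K$, return $a$.
3. Set $h_2=K^{1/3}j^{2/3}$ and $h_1=D_1+j-h_2$. With $\theta_b$ as in Lemma 4.3, replace $\ell$ by $\ell/(1+\theta_1)$ and $\omega$ by $\omega/(1-\theta_2)$.
4. Put $P_1=(H_a-\ell I)^{-1}$, $P_2=(\omega I-H_a)^{-1}$, $G_1=\ell P_1$, $G_2=\omega P_2$, and $w_{bi}=\sqrt{a_i}\,P_b^{1/2}u_i$.
5. Apply Lemma 4.3 to the space of vectors $y$ supported on $F$ that satisfy
$$L\operatorname{diag}(a)y=0,\quad \sum_ia_iy_i=\sum_ia_iy_i\|u_i\|^2=0,\quad \operatorname{tr}G_bE_b(y)=0\ \ (b=1,2).$$
6. Replace each $a_i$ by $a_i(1+ty_i)$, using the largest $t\in[0,1]$ that keeps all weights at most $N/K$. Go to step 2.

Each iteration deletes a row or fixes a weight at the cap, so there are at most $N$ iterations. The matrix of $q$ has entries $\sum_b(w_{bi}^\top Q_bw_{bl})(w_{bi}^\top w_{bl})$, in which the matrix square roots cancel. Each iteration is therefore carried out by Gaussian elimination. Appendix A proves Theorems 4.1 and 4.2.

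*Proof of Theorem 3.1.* If the budget is at least $N$, take $a=\mathbf 1$. Otherwise let $L$ have columns $g_i$, so that $L\mathbf 1=0$.

For $k\ge15$, apply Theorem 4.1 with $K=\lfloor(k-5)/10\rfloor\ge k/24$. The size is at most $\rho+d+k-1$, and $\beta_K\le24\beta$. The four bounds follow from Theorem 4.1 and (1).

For $k<15$, start from $K=1$, which leaves at most $\rho+d+14$ rows. While more than $\rho+d$ remain, the vectors $y$ on the support with $\sum_ia_iy_ig_i=0$ form a space of dimension at least $d+1$. Apply Lemma 4.3 with one block,

$$w_i=\sqrt{a_i}\,H_a^{-1/2}u_i,\qquad G=H_a^{-1},\qquad D=d,\qquad h=d+1 .$$

Here $\gamma=\operatorname{tr}G$, $\theta<1$, and $|\operatorname{tr}GE|\le\operatorname{tr}G$. The update $a_i\mapsto a_i(1+y_i)$ preserves exactness, deletes a row, at most doubles each weight, and at most triples $\operatorname{tr}H_a^{-1}$.

After at most 14 updates we have $\operatorname{tr}H_a\le Cd$, $\operatorname{tr}H_a^{-1}\le Cd^2$, and $\|a\|_\infty\le CN$. These give the four bounds because $\beta\ge d/14$. □

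Other fits are preserved by changing $L$. For ridge solutions at $p$ prescribed regularization values, stack the $p$ loss gradients of row $i$ in column $i$. Theorem 4.1 then applies with $\rho\le pdm$.

## 5 Rows forced by the residual equations

The lower bounds start from a set of base rows and add $dm$ groups that every exact coreset must use.

**Lemma 5.1** (Forced groups). *Let $x_1,\dots,x_M\in\mathbb R^d$ have nonzero last coordinates. There is a basis $f_1,\dots,f_d$, with $f_b=e_b$ for $b<d$, for which the following holds. For each $(b,h)\in[d]\times[m]$, append a group of $N_{bh}\ge1$ rows with feature $\eta_{bh}f_b$, where $\eta_{bh}>0$ is arbitrary. Responses can be chosen so that every exact coreset satisfies*

$$\bar a:=\frac1M\sum_{l=1}^Ma_l>0,\qquad \frac12N_{bh}\bar a\le A_{bh}\le2N_{bh}\bar a, \tag{5}$$

*where $A_{bh}$ is its total weight on group $(b,h)$.*

*Proof.* Choose $\Lambda>0$ larger than every $3|x_{lb}/x_{ld}|$, and set $f_d=e_d-\Lambda\sum_{b<d}e_b$. Then

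$$x_l/x_{ld}=\sum_b\alpha_{lb}f_b,\qquad \alpha_{ld}=1,\qquad \alpha_{lb}=\Lambda+x_{lb}/x_{ld}\quad(b<d).$$

For fixed $b$, the numbers $\alpha_{lb}$ are positive and within a factor two of one another.

Give base row $l$ the residual $\mathbf 1_m/x_{ld}$. Give each row of group $(b,h)$ the residual $-\big(\sum_l\alpha_{lb}\big)e_h/(N_{bh}\eta_{bh})$. Then $X^\top R=0$, so these are the least-squares residuals for $Y=-R$. In the basis $(f_b)$, the weighted residual equations are

$$\frac{A_{bh}}{N_{bh}}=\frac{\sum_la_l\alpha_{lb}}{\sum_l\alpha_{lb}}.$$

This gives the two inequalities. If $\bar a=0$, all these weights vanish and $H_a$ is singular. □

Appending rows with zero features does not affect the lemma.

When all $\eta_{bh}$ are tiny, the groups consume $dm$ rows and add almost nothing to the covariance. With Gaussian base rows, this proves the lower bound in Theorem 3.4.

The additional factor $\beta$ comes from a different choice. We give $k$ of the groups about $N/(2k)$ rows each. Their label noise averages out in the full data. A coreset must reproduce their total weights with only $O(k)$ rows, so it loses this averaging. We choose their feature lengths so that they act on the weakest directions of the selected base rows. Appendix B shows that no support and no weighting avoids this effect.

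## 6 Limitations

For the ordinary condition number, the minimax order under (2) lies between $\beta^2$ and $\beta^3$, and we do not close this gap. The other bounds match only under (2); for smaller $k$ their optimal orders remain open. The lower bounds use rows with very unequal residuals and do not predict the behavior of a particular dataset. We have not optimized constants, analyzed bit complexity, or run experiments. Budgets below the exactness threshold are not treated.

## References

[1] Mantis Discovery. Regression Coresets: Attainable Fits, Conditioning, and Reuse. Manuscript, 2026.

[2] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data Selection for ERMs. *COLT*, PMLR 291:2634–2665, 2025.

[3] G. Zhang. Exact Recovery Thresholds for Weighted Data Selection in Vector-Valued Linear Regression. arXiv:2608.30254, 2026.

[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan Sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

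[5] F. R. de Hoog and R. M. M. Mattheij. Subset selection for matrices. *Linear Algebra and its Applications*, 422:349–359, 2007.

[6] H. Avron and C. Boutsidis. Faster Subset Selection for Matrices and Applications. *SIAM Journal on Matrix Analysis and Applications*, 34(4):1464–1499, 2013.

[7] V. Reis and T. Rothvoss. Linear Size Sparsifier and the Geometry of the Operator Norm Ball. *SODA*, 2020.

[8] L. C. Lau, R. Wang, and H. Zhou. Spectral Sparsification by Deterministic Discrepancy Walk. *SOSA*, 2025.

[9] O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917, 2026.

[10] S. J. Szarek. Condition numbers of random matrices. *Journal of Complexity*, 7(2):131–149, 1991.

[11] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, volume 1, 317–366, 2001.

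[12] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133:167–178, 1968.

[13] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[14] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1(4):457–483, 1967.

[15] G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

## A Proofs for repeated deletion

*Proof of Theorem 4.1.* We show that Algorithm 1 maintains

$$\ell I\prec H_a\prec\omega I,\qquad \Phi_\ell(H_a)\le D_1,\qquad \Phi^\omega(H_a)\le D_2. \tag{6}$$

Initially $H_a=I$, and both potential bounds hold with equality.

*The step is defined.* Since $j>8K$, we have $4K<h_2<j/2$. Thus $h_b>D_b$ for both blocks, and $\theta_2\le1/12$. The subspace in step 5 has dimension at least $|F|-\rho-4=h_1+h_2$.

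Write $H=H_a$, and let $\ell',\omega'$ be the barriers after step 3. Then

$$\sum_i\|w_{1i}\|^2=\Phi_{\ell'}(H)\le D_1,\qquad \sum_i\|w_{2i}\|^2=\Phi^{\omega'}(H)\le D_2,$$

while $\gamma_1=\ell'\operatorname{tr}HP_1^2$ and $\gamma_2=\omega'\operatorname{tr}HP_2^2$ are positive. Lemma 4.3 applies.

*The potentials do not increase.* We have $\ell-\ell'=\theta_1\ell'$ and $\omega'-\omega=\theta_2\omega'$. The resolvent identity gives

$$\Phi_\ell(H)-\Phi_{\ell'}(H)=(\ell-\ell')\operatorname{tr}H(H-\ell I)^{-1}P_1\ge\theta_1\gamma_1,$$

$$\Phi^\omega(H)-\Phi^{\omega'}(H)=(\omega'-\omega)\operatorname{tr}H(\omega I-H)^{-1}P_2\ge\theta_2\gamma_2 .$$

If $H'$ is the covariance after step 6, then

$$H'-\ell'I=P_1^{-1/2}\big(I+tE_1(y)\big)P_1^{-1/2},\qquad \omega'I-H'=P_2^{-1/2}\big(I-tE_2(y)\big)P_2^{-1/2}.$$

Both matrices are positive definite, and

$$\Phi_{\ell'}(H')=d+\operatorname{tr}G_1\big(I+tE_1(y)\big)^{-1},\qquad \Phi^{\omega'}(H')=-d+\operatorname{tr}G_2\big(I-tE_2(y)\big)^{-1}.$$

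The linear terms in (3) vanish by step 5. The update therefore raises potential $b$ by at most $\theta_b\gamma_b$, which is no more than the decrease from moving its barrier. This proves (6).

*Total movement of the barriers.* The values of $j$ are distinct integers greater than $8K$, and $\sum_{j>8K}K^{1/3}j^{-4/3}\le3/2$. Since $h_2>4K$,

$$\theta_2\le\frac{4K}{3h_2^2}=\frac43K^{1/3}j^{-4/3}.$$

Hence $\sum\theta_2\le2$. Using $-\log(1-\theta_2)\le\frac{12}{11}\theta_2$, we obtain $\omega\le e^{24/11}\beta_K\le9\beta_K$.

Since $h_2<j/2$,

$$\theta_1=\frac1{j-h_2}-\frac1{h_1}\le\frac1j-\frac1{D_1+j}+2K^{1/3}j^{-4/3}.$$

Comparison with an integral gives $\sum\theta_1\le\log(1+\beta_K/8)+3$. Therefore

$$\ell\ge\frac{1}{e^3\beta_K(1+\beta_K/8)}\ge\frac1{23\beta_K^2}.$$

By (6), $\operatorname{tr}H_a^{-1}\le\operatorname{tr}(H_a-\ell I)^{-1}\le K/\ell$. Also $\operatorname{tr}H_a^{-1}\le d/\ell$. The inverse-trace bound follows from $\min(K,d)\beta_K\le2d$.

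*Support.* Every update preserves $La$, $\operatorname{tr}H_a$, and $\sum_ia_i=N$. At most $K$ weights can equal $N/K$, and $|F|\le\rho+d+9K+4$ at termination. □

*Proof of Theorem 4.2.* Run the same procedure with the lower barrier alone, omitting the cap and the equation $\sum_ia_iy_i=0$. Take $D=\sqrt{ds}$ and start at $\ell=1-d/D$, so that $\Phi_\ell(I)=D$. Use $h=|\operatorname{supp}a|-\rho-2$, and stop when $h\le s$. The preceding argument maintains $H_a\succ\ell I$ and $\Phi_\ell(H_a)\le D$.

For integers $h>s$,

$$1+\frac{D}{h(h-D)}\le1+\frac{D}{h(h-1-D)}=\frac{(h-1)(h-D)}{h(h-1-D)}.$$

The product over $h>s$ telescopes to at most $s/(s-D)$. The final barrier is therefore at least $(1-d/D)(1-D/s)=(1-\sqrt{d/s})^2$. □

## B Lower bounds for sensitivity and conditioning

We use three published estimates. Singular values $s_i$ are listed in decreasing order.

- A $p\times q$ standard Gaussian matrix, with $p\ge q$, has all singular values in $[\sqrt p-\sqrt q-x,\ \sqrt p+\sqrt q+x]$, except with probability $2e^{-x^2/2}$ [11].
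- A $p\times p$ matrix with independent $N(0,1/p)$ entries satisfies, for each $1\le i\le p/2$,
$$ci/p\le s_{p-i}\le Ci/p, \tag{7}$$
except with probability $Ce^{-ci^2}$ [10].
- For $r\ge\nu$, any $r$ real polynomials of degree at most $D$ in $\nu$ variables realize at most $(8eDr/\nu)^\nu$ patterns in $\{-,0,+\}^r$ [12, 13].

### B.1 A design that is bad for every weighting

Assume $C_0\sqrt{d\log2d}\le k\le d/5$. A large $C_0$ then forces $d$ and $k$ to be large.

For a $4d\times d$ matrix $\Gamma$ and a set $S$ of rows, write $\Gamma_S=[B\ \ Z]$, where $B$ consists of the first $k$ columns. For a positive diagonal matrix $A=\operatorname{diag}(a_l)_{l\in S}$, put

$$V=(Z^\top AZ)^{-1}Z^\top A,\qquad \Sigma=B^\top A(I-ZV)B .$$

**Lemma B.1.** *There is a matrix $\Gamma$ with singular values in $[1/2,4]$, squared row norms at least $1/2$, and no zero entry, such that the following hold whenever $d-k\le|S|\le d+k$ and $\operatorname{tr}A=4d$:*

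1. *$Z$ has full column rank and $\operatorname{tr}\Sigma\le Ck^2/d$.*
2. *$VB$ has at least $3k/4$ singular values that are at least $c\sqrt{d/k}$.*

*Proof.* Take independent $N(0,1/d)$ entries. The rank conditions hold almost surely, and no entry vanishes. The bounds on singular values and row norms hold with probability tending to one as $d\to\infty$.

For a small absolute $\delta>0$, the first estimate above and a union bound give one more property with probability tending to one. Every set of at most $\delta d$ rows, restricted to the last $d-k$ columns, has smallest singular value at least $1/4$.

*Part 1.* Let $\Pi$ be the orthogonal projection onto $\ker Z^\top$, which has dimension at most $2k$. Given $v\in\mathbb R^S$, put $y=A(I-ZV)v$. Then $Z^\top y=0$, and

$$v^\top A(I-ZV)v=y^\top v=y^\top A^{-1}y .$$

The set $I_0=\{l:a_l>4/\delta\}$ has at most $\delta d$ elements. The equation $Z^\top y=0$ gives $\frac14\|y_{I_0}\|\le4\|y_{S\setminus I_0}\|$. Consequently,

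$$\|y\|^2\le C\,y^\top A^{-1}y=C\,y^\top\Pi v\le C\|y\|\,\|\Pi v\|.$$

Thus $y^\top v\le C\|\Pi v\|^2$. Summing over the columns of $B$ gives $\operatorname{tr}\Sigma\le C\|\Pi B\|_F^2$, a bound that does not depend on $A$.

Conditionally on $Z$, the variable $d\|\Pi B\|_F^2$ is chi-squared with at most $2k^2$ degrees of freedom. It exceeds $8k^2$ with probability at most $e^{-k^2}$. A union bound over the at most $2^{4d}$ sets $S$ proves part 1.

*Part 2.* Extend $Z$ to a square Gaussian matrix of order $d+k$ by adding independent rows and $2k$ columns. By (7) with $i=3k$, this matrix has norm at most $Ck/d$ on a subspace of dimension $3k$. Requiring the added coordinates to vanish leaves dimension at least $k$. After a union bound, the $k$ smallest singular values of $Z$ are at most $Ck/d$ for every $S$.

Let the columns of $O$ be the corresponding right singular vectors. Since $VZ=I$, we have $VV^\top\succeq(Z^\top Z)^{-1}$. All $k$ singular values of $O^\top V$ are therefore at least $cd/k$. If $P(A)$ is the orthogonal projection onto its row space, then

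$$\|Vv\|\ge c\,\frac dk\,\|P(A)v\|\qquad\text{for all }v. \tag{8}$$

Condition on $Z$. For a fixed $A$, the $k$ singular values of $P(A)B$ are distributed as those of a $k\times k$ matrix with independent $N(0,1/d)$ entries. By (7), at least $3k/4$ of them exceed $c\sqrt{k/d}$, except with probability $Ce^{-ck^2}$.

It remains to make this uniform in $A$. Put $\tilde V=O^\top\operatorname{adj}(Z^\top AZ)Z^\top A$. Then

$$P(A)=\frac{\tilde V^\top\operatorname{adj}(\tilde V\tilde V^\top)\tilde V}{\det(\tilde V\tilde V^\top)}.$$

The denominator is positive. It and the entries of the numerator are polynomials of degree at most $2dk\le d^2$ in at most $2d$ weights.

Compare each entry of $P(A)$ with every multiple of $d^{-2}$ in $[-1,1]$. The sign-pattern bound shows that there are at most $d^{Cd}$ outcomes. Two projections with the same outcome differ by at most $2/d$ in operator norm.

Choose one representative for each outcome, using only $Z$. A union bound over sets and representatives has failure probability at most $2^{4d}d^{Cd}\cdot Ce^{-ck^2}$, which is small for large $C_0$. Passing from a representative to an arbitrary $A$ changes the singular values of $P(A)B$ by at most $2\|B\|/d\le8/d$. For large $d$ this is less than half of $c\sqrt{k/d}$. Inequality (8) completes the proof. □

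### B.2 Proof for $k\le d/5$

Use the rows of $\Gamma$ as base rows in Lemma 5.1, and set

$$N_1=\lfloor N/(2k)\rfloor,\qquad \mu=k/d,\qquad \eta=\sqrt{\mu/N_1}.$$

For $b\le k$, the *heavy* group $(b,1)$ has $N_1$ rows with feature $\eta e_b$. Every other group has one row. Scale these *light* rows so that their feature matrix $X_0$ has operator norm at most $\tau=1/(dN)$. Since $N\ge C_0n$, we have used at most $N$ rows, and we pad with zero rows.

The full design satisfies $\frac14I\preceq X^\top X\preceq18I$. Up to absolute constants, we may therefore replace $H_a$ and $T_a$ by their versions in the original coordinates,

$$H=X^\top\operatorname{diag}(a)X,\qquad T=H^{-1}X^\top\operatorname{diag}(a).$$

Let $a$ be an exact coreset of size at most $n$, scaled so that $\bar a=1$. Then $\operatorname{tr}H\ge2d$. We prove

$$\|H^{-1}\|\ge c\,\frac{d^2}{k^2},\qquad \|T\|_F^2\ge c\,\frac{Nd^2}{k^2},\qquad \|T\|_{\rm op}^2\ge c\,\frac{Nd^2}{k^3}. \tag{9}$$

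These imply Theorem 3.2, because $N\ge C_0n$ absorbs the identity subtracted in (1).

*Light rows.* Write $H=H_0+H_1$, where $H_0$ is the contribution of the light rows. Their weights are at most two by (5). If $T_0$ consists of their columns in $T$, then $H^{-1}H_0=T_0X_0$.

Suppose $\|H^{-1}H_0\|>1/2$. Then $\|T\|_{\rm op}\ge1/(2\tau)$ and $\|H^{-1}\|\ge1/(4\tau^2)$, so (9) holds. Otherwise $H_1=H(I-H^{-1}H_0)$ is invertible, and

$$\|H^{-1}z\|\ge\tfrac12\|H_1^{-1}z\|\qquad\text{for all }z. \tag{10}$$

We assume this from now on.

*Counting rows.* Let $S$ be the set of selected base rows, and let $t_b\ge1$ count the selected rows in heavy group $b$. Every light row is selected, so

$$|S|+\sum_bt_b\le d+2k-1.$$

Invertibility of $H_1$ requires $|S|\ge d-k$. Hence $d-k\le|S|\le d+k$ and $\sum_bt_b\le3k$. In particular, Lemma B.1 applies, and at least $3k/4$ diagonal entries of $\Theta=\operatorname{diag}(t_b^{-1/2})$ are at least $1/\sqrt{12}$.

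*Heavy rows.* Put $\Xi=(e_1,\dots,e_k)$. By (5), the heavy rows contribute $\Xi\Delta\Xi^\top$ to $H_1$, where $\Delta$ is diagonal with entries in $[\mu/2,2\mu]$. Block inversion gives

$$H_1^{-1}\Xi=\begin{pmatrix}I\\-VB\end{pmatrix}(\Sigma+\Delta)^{-1}.$$

Since $\operatorname{tr}(\Sigma+\Delta)\le Ck^2/d$, at least $3k/4$ eigenvalues of $(\Sigma+\Delta)^{-1}$ are at least $cd/k$.

Each of $VB$, $(\Sigma+\Delta)^{-1}$, and $\Theta$ now satisfies its lower bound on a subspace of codimension at most $k/4$. Their product satisfies the product of these bounds on a subspace of dimension at least $k/4$. By (10),

$$H^{-1}\Xi\Theta\ \text{ has at least }k/4\text{ singular values that are at least }c(d/k)^{3/2}. \tag{11}$$

The squared weights in heavy group $b$ sum to at least $A_{b1}^2/t_b\ge N_1^2/(4t_b)$. Therefore

$$TT^\top\succeq\frac{N_1\mu}{4}\,(H^{-1}\Xi\Theta)(H^{-1}\Xi\Theta)^\top .$$

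Since $N_1\mu\ge N/(4d)$, (11) shows that at least $k/4$ eigenvalues of $TT^\top$ are at least $cNd^2/k^3$. This gives the last two bounds in (9).

For the first, $H\succeq\frac\mu2\Xi\Xi^\top$ implies $H^{-1}\succeq\frac\mu2H^{-1}\Xi\Xi^\top H^{-1}$. Since $\Theta\preceq I$, (11) gives $\|H^{-1}\|\ge c\mu(d/k)^3=c(d/k)^2$. □

### B.3 Proof for $k>d/5$

Here $\beta\le6$, so the conditioning bound follows from $\bar\kappa\ge1$.

Take an orthonormal basis whose vectors have nonzero last coordinates. Repeat each vector $M_1=\lfloor N/(2d)\rfloor$ times and scale it by $M_1^{-1/2}$. Apply Lemma 5.1 with one row per group and total squared feature length at most $1/M_1$ across the groups. Pad with zero rows.

An exact coreset of size at most $n$ contains at most $d+k-1$ base rows. Since $X^\top X\succeq I$, its support $S$ satisfies $\|U_S\|_F^2\le(d+k)/M_1$. From $d=\operatorname{tr}T_aU\le\|T_a\|_F\|U_S\|_F$ we obtain

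$$\|T_a\|_F^2\ge\frac{dN}{4(d+k)}.$$

For $N\ge8n$, (1) gives $\sigma_F\ge dN/(8(d+k))$ and $\sigma_{\rm op}\ge\sigma_F/d$. Since $d+k\le6k$, this completes the proof of Theorem 3.2. □

## C The limiting mean condition number

*Proof of Theorem 3.4.* The upper bound is Theorem 4.2 with $s=\lfloor\alpha d\rfloor-2$.

For the lower bound, fix $\varepsilon\in(0,1)$ and an integer $Q>\alpha$. Put $s=\lfloor\alpha d\rfloor$ and $\lambda=(\sqrt\alpha-1)^2+\varepsilon$. Let $\Gamma$ be a $Qd\times d$ matrix with independent $N(0,1/d)$ entries and rows $x_l^\top$. Implied constants in this proof may depend on $\alpha,\varepsilon,Q$.

*One support.* Fix a set $S$ of $s$ rows. The spectral distribution of $\Gamma_S^\top\Gamma_S$ converges to the Marchenko–Pastur law with lower edge $(\sqrt\alpha-1)^2$ [14]. For a fixed Lipschitz function $f$, the average $d^{-1}\sum_if(s_i(\Gamma_S))$ is $O(1/d)$-Lipschitz in the standardized entries. Gaussian concentration therefore gives $\delta>0$ such that, except with probability $e^{-\Omega(d^2)}$, the $t=\lceil\delta d\rceil$ smallest squared singular values of $\Gamma_S$ are at most $\lambda$.

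Let $\Pi$ project onto the corresponding left singular vectors. It is a uniformly random projection of rank $t$ in $\mathbb R^s$. An $L_0$-Lipschitz function on $SO(s)$ deviates from its mean by $x$ with probability at most $2e^{-csx^2/L_0^2}$ [15].

For a set $I_0$ of $\lceil\varepsilon t\rceil$ rows, $\sum_{l\in I_0}\Pi_{ll}$ is a $2\sqrt t$-Lipschitz function of the underlying rotation, with mean $|I_0|t/s$. It exceeds $1+\varepsilon$ times its mean with probability $e^{-\Omega(d^2)}$.

*All supports.* There are only $e^{O(d)}$ pairs $(S,I_0)$. For large $d$ we can thus fix $\Gamma$, with no zero entry, such that for every $S$ the singular-value bound holds and at most $\varepsilon t$ rows have $\Pi_{ll}>(1+\varepsilon)t/s$. Call these rows exceptional. We may also require

$$\|x_l\|^2\ge1-\varepsilon,\qquad \frac{\lambda_{\max}(\Gamma^\top\Gamma)}{\lambda_{\min}(\Gamma^\top\Gamma)}\le\Big(\frac{\sqrt Q+1}{\sqrt Q-1}\Big)^2+\varepsilon .$$

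Intersect the span of the $t$ lowest right singular vectors of $\Gamma_S$ with the orthogonal complement of the exceptional rows. The projection $P$ onto this intersection has rank at least $(1-\varepsilon)t$ and satisfies $\Gamma_SP\Gamma_S^\top\preceq\lambda\Pi$. Hence $\|Px_l\|^2\le(1+\varepsilon)\lambda t/s$ for every $l\in S$.

For arbitrary nonnegative weights on $S$, the matrix $H=\sum_la_lx_lx_l^\top$ therefore satisfies

$$\lambda_{\min}(H)\le\frac{\operatorname{tr}PH}{\operatorname{rank}P}\le\frac{1+\varepsilon}{1-\varepsilon}\,\frac\lambda s\sum_la_l,\qquad \frac{\operatorname{tr}H}{d}\ge\frac{1-\varepsilon}{d}\sum_la_l .$$

*Exact coresets.* Apply Lemma 5.1 with one row per group, scaled so that the feature matrix of the groups has norm at most $\tau$. An exact coreset of size at most $n$ has at most $s$ base rows. By (5), the groups add at most $2\tau^2\bar a\,I$ to its covariance, which is negligible uniformly in the weights as $\tau\to0$.

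Passing to orthonormal coordinates decreases $\bar\kappa$ by at most the condition number of $X^\top X$. The lower limit of the minimax value is thus at least

$$\frac{(1-\varepsilon)^2}{1+\varepsilon}\cdot\frac{\alpha}{\lambda}\cdot\Big[\Big(\frac{\sqrt Q+1}{\sqrt Q-1}\Big)^2+\varepsilon\Big]^{-1}.$$

Letting $\varepsilon\to0$ and $Q\to\infty$ gives $\alpha/(\sqrt\alpha-1)^2=(1-\alpha^{-1/2})^{-2}$. □
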